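# Exactness of the adjoint formula for subgradients of value functions in parametric dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kien, Liou, Wong and Yao described the Fréchet subgradients of the value function of a discrete control problem with linear dynamics by an adjoint system. They showed that the system is sufficient when the solution map has an upper Lipschitzian selection. We add lower semicontinuous stage terms, which model nonsmooth costs and state constraints, and ask when this hypothesis can be dropped. For finite-dimensional problems with nonconvex $C^1$ costs and locally bounded solutions, it can be dropped if the added terms have a local property that we call flatness. For subsmooth terms, in particular convex ones, flatness is also necessary if the conclusion is to hold for all dynamics and all $C^1$ costs. A support function is flat exactly when the underlying closed convex set is locally nonconical, and a similar criterion covers all closed proper convex functions. The admissible closed semialgebraic constraint sets are exactly the finite unions of convex polyhedra. Expectations of finite convex flat functions are flat, which yields exact formulas for a class of stochastic costs.

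**Key words:** Dynamic programming, value functions, Fréchet subgradients, adjoint system, locally nonconical sets.

## 1 Introduction

Given a parameter $w=(w_0,\dots,w_{N-1})$, consider the problem of finding states $x_k\in X_k$ and controls $u_k\in U_k$ that minimize

$$\sum_{k=0}^{N-1}\big[h_k(x_k,u_k,w_k)+g_k(x_k,u_k)\big]+h_N(x_N)+g_N(x_N)\tag{1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k=0,\dots,N-1.\tag{2}$$

All spaces are finite-dimensional and Euclidean, and $A_k,B_k,T_k$ are linear. The costs $h_k$ are real-valued and need not be convex. The functions $g_k$ are proper and lower semicontinuous (lsc), with values in $\mathbb R\cup\{+\infty\}$. They contain the nonsmooth costs and, through indicator functions $\delta_K$, all constraints, including any initial condition. In inventory control they represent shortage costs, set-up costs and capacity bounds.

Write $z_k=(x_k,u_k)$, $z_N=x_N$ and $z=(z_0,\dots,z_N)$. Put $f=\sum h_k$, $g=\sum g_k$, $Az=(x_{k+1}-A_kx_k-B_ku_k)_k$ and $Tw=(T_kw_k)_k$. The value function is

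$$V(w)=\inf\{f(z,w)+g(z): Az=Tw\}.\tag{3}$$

We let $S(w)$ be the set of points at which a finite infimum is attained.

Kien, Liou, Wong and Yao [14, Theorem 1.1] treated the case $g_k=\delta_{\Omega_k}(u_k)$, $g_N=0$. For surjective $T_k$ and normally regular $\Omega_k$, they proved that every Fréchet subgradient of $V$ comes from an adjoint system. They obtained the converse when $S$ has an upper Lipschitzian selection, a hypothesis taken from Mordukhovich, Nam and Yen [17]. The study was continued in [9, 20], and convex problems were treated in [2].

For general marginal functions, Benko and Mehlitz [6] and Hai, Lara and Mordukhovich [12] obtain exact formulas under calmness-type assumptions on the solution map or the constraint map. Such assumptions are known to be avoidable in certain smooth nonconvex problems: those with a fixed feasible set [10], with unique multipliers [5, 8], or with constraints of constant rank [13, 15].

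Our aim is to determine the terms $g_k$ for which no such assumption is needed. We test a condition against all smooth costs, as Gould and Tolle [11] did for constraint qualifications.

We first fix the terminology. Let $\varphi$ be lsc and finite at $\bar z$. The Fréchet subdifferential $\hat\partial\varphi(\bar z)$ consists of the vectors $v$ with

$$\varphi(z)\ge\varphi(\bar z)+\langle v,z-\bar z\rangle-o(\|z-\bar z\|).$$

A *subgradient sequence at $\bar z$ with limit $v'$* is a sequence $(z^j,v^j)$ such that

$$z^j\to\bar z,\qquad \varphi(z^j)\to\varphi(\bar z),\qquad v^j\in\hat\partial\varphi(z^j),\qquad v^j\to v'.$$

These limits form the Mordukhovich subdifferential $\partial\varphi(\bar z)$. A closed set $K$ is normally regular at $\bar z$ if its normal cones $\hat N(\bar z;K)=\hat\partial\delta_K(\bar z)$ and $\partial\delta_K(\bar z)$ coincide.

Adapting a notion for sets from [3], we call $\varphi$ *subsmooth at $\bar z$* if for all $\eta,\ell>0$ there is $r>0$ such that

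$$\varphi(y)\ge\varphi(z)+\langle v,y-z\rangle-\eta\|y-z\|\tag{4}$$

whenever $\|y-\bar z\|$, $\|z-\bar z\|$ and $|\varphi(z)-\varphi(\bar z)|$ are at most $r$, $v\in\hat\partial\varphi(z)$ and $\|v\|\le\ell$. Passing to the limit in (4) shows that then $\partial\varphi(\bar z)=\hat\partial\varphi(\bar z)$. Convex functions are subsmooth. So are their compositions with $C^1$ diffeomorphisms, by the chain rule and strict differentiability. This includes the indicator of a set near a point where it is a $C^1$ submanifold, with or without boundary.

**Definition 1.1.** The function $\varphi$ is *flat at $\bar z$* if, for every $v\in\hat\partial\varphi(\bar z)$ and every subgradient sequence at $\bar z$ with limit $v'$,

$$\langle v'-v,\,z^j-\bar z\rangle\ge0\quad\text{for all large }j.\tag{5}$$

It is *flat* if this holds at every point of its domain.

Given a linear map $A$, the function $\varphi$ is *$A$-flat at $\bar z$* if

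$$\liminf_{j\to\infty}\frac{\langle q,A(z^j-\bar z)\rangle}{\|A(z^j-\bar z)\|}\ge0\tag{6}$$

for every $v\in\hat\partial\varphi(\bar z)$, every $q$, and every subgradient sequence at $\bar z$ with limit $v+A^*q$ and $Az^j\ne A\bar z$.

Condition (5) is the monotonicity inequality with $v^j$ replaced by its limit. It implies $A$-flatness for every $A$. Condition (6) concerns directional limits of subgradients, which were used in [4] for upper estimates.

Fix $\bar w$. For $\bar z\in S(\bar w)$, let $\Lambda(\bar z)$ be the set of all $w^*$ for which there are $p_1,\dots,p_N$ such that, with $p_0=0$,

$$\begin{cases}w_k^*=\nabla_{w_k}h_k+T_k^*p_{k+1},& 0\le k<N,\\ (p_k-A_k^*p_{k+1},\,-B_k^*p_{k+1})-\nabla_{z_k}h_k\in\hat\partial g_k(\bar z_k),&0\le k<N,\\ p_N-\nabla h_N\in\hat\partial g_N(\bar z_N).\end{cases}\tag{7}$$

The derivatives are taken along $(\bar z,\bar w)$. For $g_k=\delta_{\Omega_k}(u_k)$ and $g_N=0$, this is the system of [14]. We use two conditions.

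**(Q)** Either, for each $k<N$, $T_k$ is surjective or $g_{k+1}$ does not depend on $x_{k+1}$; or every $g_k$ is the sum of a finite convex function and the indicator of a convex polyhedron.

**(B)** If $w^j\to\bar w$ and $\limsup V(w^j)\le V(\bar w)$, then along a subsequence the sets $S(w^j)$ meet a fixed bounded set.

Condition (B) holds if $S$ has a selection that is bounded near $\bar w$. For continuous $h_k$ it also holds if $x_0$ and the controls are confined to bounded sets.

Our main result is the following.

**Theorem 1.1.**

(a) *Assume (Q). If the $h_k$ are Fréchet differentiable along $(\bar z,\bar w)$, where $\bar z\in S(\bar w)$, then $\hat\partial V(\bar w)\subset\Lambda(\bar z)$.*

(b) *Let the $h_k$ be $C^1$, let $S(\bar w)\neq\emptyset$, and assume (B). If $g$ is $A$-flat at every $\bar z\in S(\bar w)$, then $\hat\partial V(\bar w)\supset\bigcap_{\bar z\in S(\bar w)}\Lambda(\bar z)$. Under (Q), therefore,*

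$$\hat\partial V(\bar w)=\bigcap_{\bar z\in S(\bar w)}\Lambda(\bar z).\tag{8}$$

*Whatever the dynamics, $g$ is $A$-flat at $\bar z$ if each $g_k$ is flat at $\bar z_k$, or if $g_k$ does not depend on $x_k$ for $k\ge1$.*

(c) *Let the $T_k$ be surjective, let $A\bar z=T\bar w$, and let each $g_k$ be finite and subsmooth at $\bar z_k$. If $g$ is not $A$-flat at $\bar z$, then there are $C^1$ costs $h_k$, independent of $w$, for which (B) holds, $S(\bar w)=\{\bar z\}$, and (8) fails.*

(d) *Let $\varphi$ be a proper lsc function on $X_0\times U_0$ that is subsmooth but not flat at some point. Then (8) fails for a problem with $N=1$, $g_0=\varphi$, $X_1=\mathbb R$, $T_0=1$ and $g_1=\delta_{\{0\}}$, which has $C^1$ costs, has a unique solution at $\bar w$, and satisfies (Q) and (B).*

It remains to identify the flat functions. A convex set $D$ is *locally nonconical* (LNC) if

$$a,b,a^j\in D,\quad a^j\to a\quad\Longrightarrow\quad a^j+\tfrac12(b-a)\in D\ \text{ for all large }j.$$

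Akemann, Shell and Weaver [1] studied this property in connection with continuous sections of linear maps. Convex polyhedra and strictly convex sets are LNC, while a solid circular cone is not. We write $\varphi^*$ for the Fenchel conjugate and $\sigma_D$ for the support function.

**Theorem 1.2.**

(a) *A proper lsc convex function $\varphi$ is flat if and only if the epigraph of $(\varphi+\frac12\|\cdot\|^2)^*$ is LNC. For a nonempty closed convex set $D$, the function $\sigma_D$ is flat if and only if $D$ is LNC.*

(b) *Flatness is preserved under:*
- *addition of a $C^1$ function;*
- *finite minima of lsc functions;*
- *affine substitution in a finite convex function;*
- *sums of two lsc convex functions, one of which is finite.*

(c) *Let $\phi(\xi,\cdot)$ be finite, convex and flat for every $\xi$ in a probability space, and let $\phi(\cdot,z)$ be integrable for every $z$. Then $z\mapsto\mathbb E\,\phi(\xi,z)$ is flat.*

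(d) *If a closed set $K$ is normally regular at $\bar z$, then $\delta_K$ is flat at $\bar z$ if and only if $K$ coincides near $\bar z$ with a convex polyhedron.*

(e) *Let $K$ be nonempty, closed and semialgebraic. If $K$ is a finite union of convex polyhedra, then $\delta_K$ is flat. Otherwise $\delta_K$ is subsmooth and not flat at some point.*

**Corollary 1.1.** *Let the $h_k$ be $C^1$, let $S(\bar w)\ne\emptyset$, and assume (Q) and (B). Suppose that each $g_k$ is the minimum of finitely many functions $\mathbb E\,\phi(\xi,\cdot)+\delta_P$. Here $P$ is a convex polyhedron, $\phi(\cdot,z)$ is integrable for every $z$, and each $\phi(\xi,\cdot)$ is a finite sum of finite convex polyhedral functions, Euclidean norms of affine maps, and finite convex functions of one affine form. Then (8) holds.*

The corollary covers minimum-fuel costs, set-up costs, bounded integer controls and expected piecewise linear convex costs under arbitrary distributions. It needs neither unique adjoint states nor a growth condition.

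In the setting of [14], Theorem 1.1(a) removes surjectivity and normal regularity. For closed $\Omega_k$ and $C^1$ costs, part (b) replaces the Lipschitzian selection by (B). That particular case also follows from Danskin's argument [10] after eliminating the states, and the case of convex polyhedral constraints is covered by the constant rank theory [13, 15]. To our knowledge, the criterion for general $g_k$, its necessity and the classification are new. Outside the subsmooth case and Theorem 1.2(e), we do not claim that flatness is necessary.

## 2 An abstract result on Fréchet subgradients of value functions

In this section $A:Z\to Y$ and $T:W\to Y$ are arbitrary linear maps between Euclidean spaces, $f$ is real-valued, and $g$ is proper and lsc. We keep (3), the solution map $S$ and condition (B), and we put

$$\Lambda(\bar z)=\big\{\nabla_wf(\bar z,\bar w)+T^*p:\ A^*p-\nabla_zf(\bar z,\bar w)\in\hat\partial g(\bar z)\big\}.\tag{9}$$

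Condition (Q) takes the following form.

**(Q′)** Either $g$ is invariant under translations by a subspace $L$ with $A(L)+\operatorname{im}T=Y$, or $g$ is the sum of a finite convex function and the indicator of a convex polyhedron.

**Theorem 2.1.**

(a) *Under (Q′), if $\bar z\in S(\bar w)$ and $f$ is differentiable at $(\bar z,\bar w)$, then $\hat\partial V(\bar w)\subset\Lambda(\bar z)$.*

(b) *If $f$ is $C^1$, $S(\bar w)\ne\emptyset$, (B) holds and $g$ is $A$-flat at every point of $S(\bar w)$, then $\bigcap_{\bar z\in S(\bar w)}\Lambda(\bar z)\subset\hat\partial V(\bar w)$.*

(c) *Let $T$ be surjective, $A\bar z=T\bar w$, and $g(z)=\sum_{k=0}^N g_k(z_k)$, with each $g_k$ proper, lsc, and finite and subsmooth at $\bar z_k$. If $g$ is not $A$-flat at $\bar z$, then there is a $C^1$ cost $f(z)=\sum h_k(z_k)$ for which (B) holds, $S(\bar w)=\{\bar z\}$ and $0\in\Lambda(\bar z)\setminus\hat\partial V(\bar w)$.*

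The proof rests on two lemmas. The first replaces an error of order $\|z-\bar z\|$ by one of order $\|A(z-\bar z)\|$. This is why the speed at which solutions move becomes irrelevant.

**Lemma 2.1.** *Let $f_0$ be $C^1$, and let $\bar z$ minimize $f_0+g$ on $\{z:Az=A\bar z\}$. Suppose that $g$ is $A$-flat at $\bar z$ and that $v:=A^*p-\nabla f_0(\bar z)\in\hat\partial g(\bar z)$. Then for every $\epsilon>0$ and all $z$ near $\bar z$,*

$$(f_0+g)(z)\ge(f_0+g)(\bar z)+\langle p,A(z-\bar z)\rangle-\epsilon\|A(z-\bar z)\|.$$

*Proof.* We may assume that $\bar z=0$ and $f_0(0)=g(0)=0$. Put

$$F(z)=f_0(z)+g(z)-\langle p,Az\rangle+\epsilon\|Az\|.$$

Then $F\ge0$ on $\ker A$. Since $v\in\hat\partial g(0)$, we also have $F(z)\ge-o(\|z\|)$.

Suppose that $F(y^j)<0$ for some $y^j\to0$, and put $r_j=\|y^j\|>0$. There are positive $\eta_j\to0$ with $F\ge-\eta_jr_j$ on the closed ball of radius $3r_j$ about $0$. Ekeland's principle [16, Theorem 2.26] gives a point $z^j$ that minimizes $F+\eta_j\|\cdot-z^j\|$ on this ball and satisfies

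$$\|z^j-y^j\|\le r_j,\qquad -\eta_jr_j\le F(z^j)\le F(y^j)<0.$$

Thus $z^j$ is interior to the ball, $g(z^j)\to0$, and $Az^j\ne0$. Passing to a subsequence, we may assume that $e^j:=Az^j/\|Az^j\|\to e$.

The function $\|A\cdot\|$ is $C^1$ near $z^j$. The sum rule for an lsc function and a Lipschitz function [16, Theorem 2.33] gives $v^j\in\partial g(z^j)$ with

$$\|v^j+\nabla f_0(z^j)-A^*p+\epsilon A^*e^j\|\le\eta_j.$$

Hence $v^j\to v+A^*q$, where $q=-\epsilon e$. By the definition of $\partial g$, we can change $z^j$, $g(z^j)$ and $v^j$ by at most $\|Az^j\|/j$ so that $v^j\in\hat\partial g(z^j)$. This changes none of the limits. We obtain a subgradient sequence for which the quotient in (6) tends to $-\epsilon$, a contradiction. $\square$

The second lemma constructs a smooth minorant that almost touches a function along a given sequence.

**Lemma 2.2.** *Let $\varphi$ be proper, lsc and subsmooth at $\bar z$. Let $(z^j,v^j)$ be a subgradient sequence at $\bar z$ with limit $v'$, and let $\tau_j>0$. There is a $C^1$ function $m$ such that*

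1. *$m(\bar z)=\varphi(\bar z)$ and $\nabla m(\bar z)=v'$;*
2. *$\varphi-m$ is positive away from $\bar z$ and tends to $+\infty$ at infinity;*
3. *$\varphi(z^j)-m(z^j)\le\tau_j$ for infinitely many $j$.*

*Proof.* After a translation and the subtraction of an affine function, $\bar z=0$, $\varphi(0)=0$ and $v'=0$. Subsmoothness gives $0\in\hat\partial\varphi(0)$. Therefore

$$\rho(t):=\sup_{\|y\|\le t}(-\varphi(y))$$

is finite, nonnegative, nondecreasing, and $o(t)$ as $t\downarrow0$. Choose a smooth $\kappa\ge0$ with compact support in $(1,2)$ and integral one. Put

$$\vartheta(t)=\int_1^2\rho(st)\kappa(s)\,ds,\qquad\theta(y)=\|y\|^2+\vartheta(\|y\|).$$

We have $\rho(t)\le\vartheta(t)\le\rho(2t)$. The substitution $s\mapsto s/t$ shows that $\vartheta$ is smooth for $t>0$, with $|\vartheta'(t)|\le C\rho(2t)/t$. Hence $\theta$ is $C^1$, $\theta(0)=0$, $\nabla\theta(0)=0$, and $\varphi+\theta\ge\|\cdot\|^2$.

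If $z^j=0$ infinitely often, take $m=-\theta$. Otherwise pass to a subsequence such that $r_j=\|z^j\|>0$ and $r_{j+1}\le r_j/4$. The closed balls $O_j$ with center $z^j$ and radius $r_j/2$ are then disjoint. By (4) and $v^j\to0$, after discarding finitely many terms there are $\eta_j\to0$ such that

$$\varphi(y)\ge\varphi(z^j)-\eta_j\|y-z^j\|\qquad(\|y\|\le2r_j).$$

Taking $y=0$ gives $-\rho(r_j)\le\varphi(z^j)\le\eta_jr_j$. Put $s_j=\min\{\tau_j,r_j^2\}$ and

$$m_j(y)=\varphi(z^j)-\sqrt{\eta_j^2\|y-z^j\|^2+s_j^2}.$$

On $O_j$ we have $m_j<\varphi$, $\|\nabla m_j\|\le\eta_j$ and $\sup|m_j|=o(r_j)$.

Choose smooth functions $\chi_j$ with values in $[0,1]$ and support in $O_j$, such that $\chi_j(z^j)=1$ and $\|\nabla\chi_j\|\le C/r_j$. Define

$$m=-\theta+\sum_j\chi_j\,(m_j+\theta).$$

The $j$th summand is $o(r_j)$ and its gradient is $o(1)$, both uniformly on $O_j$. So $m$ is $C^1$ and satisfies 1. On $O_j$ it is a convex combination of $-\theta$ and $m_j$, and elsewhere it equals $-\theta$. This gives 2. Finally, $\varphi(z^j)-m(z^j)=s_j$, which gives 3. $\square$

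*Proof of Theorem 2.1.* (a) Translate so that $(\bar z,\bar w)=(0,0)$. Take $w^*\in\hat\partial V(0)$, and put $a=w^*-\nabla_wf(0,0)$ and $b=-\nabla_zf(0,0)$. On the subspace $M=\{(z,w):Az=Tw\}$ we have $f+g\ge V$, with equality at the origin. Hence

$$g(z)-g(0)\ge\langle b,z\rangle+\langle a,w\rangle-o(\|z\|+\|w\|)\qquad\text{on }M.\tag{10}$$

We must find $p$ with $a=T^*p$ and $b+A^*p\in\hat\partial g(0)$.

In the second case of (Q′), inequality (10) says that $(b,a)$ is a subgradient of the convex function $g+\delta_M$. The convex sum rule, which needs no further qualification for polyhedral summands [19, Theorem 23.8], yields $p$.

In the first case, (10) shows that the functional $(b,a)$ vanishes on $M\cap(L\times W)$. This is the kernel of the surjection $(z,w)\mapsto Tw-Az$ from $L\times W$ onto $Y$. So there is $p$ with

$$\langle b,z\rangle+\langle a,w\rangle=\langle p,Tw-Az\rangle\qquad\text{on }L\times W.$$

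In particular, $a=T^*p$. For $z\in Z$, choose $(z',w')\in L\times W$, linearly in $z$, with $Tw'-Az'=Az$. Applying (10) to $(z+z',w')$ gives

$$g(z)-g(0)\ge\langle b+A^*p,z\rangle-o(\|z\|).$$

(b) Suppose that $w^*$ belongs to the intersection but not to $\hat\partial V(\bar w)$. There are $\gamma>0$ and $w^j\to\bar w$, $w^j\neq\bar w$, with

$$V(w^j)<V(\bar w)+\langle w^*,w^j-\bar w\rangle-\gamma\|w^j-\bar w\|.\tag{11}$$

By (B), along a subsequence there are $z^j\in S(w^j)$ converging to some $\bar z$. Lower semicontinuity gives $\bar z\in S(\bar w)$. Let $p$ represent $w^*$ in (9). Since $f$ is $C^1$,

$$V(w^j)=f(z^j,\bar w)+g(z^j)+\langle\nabla_wf(\bar z,\bar w),w^j-\bar w\rangle+o(\|w^j-\bar w\|).$$

Apply Lemma 2.1 to $f_0=f(\cdot,\bar w)$, and use $A(z^j-\bar z)=T(w^j-\bar w)$. For every $\epsilon>0$ and all large $j$, we obtain

$$V(w^j)\ge V(\bar w)+\langle w^*,w^j-\bar w\rangle-(\epsilon\|T\|+o(1))\|w^j-\bar w\|.$$

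For small $\epsilon$ this contradicts (11).

(c) There are $v\in\hat\partial g(\bar z)$, $q\in Y$, $\gamma>0$ and a subgradient sequence with limit $v'=v+A^*q$ such that

$$\langle q,A(z^j-\bar z)\rangle\le-\gamma t_j,\qquad t_j:=\|A(z^j-\bar z)\|>0.$$

We have $\hat\partial g(z)=\prod\hat\partial g_k(z_k)$. Moreover, $g(z^j)\to g(\bar z)$ and lower semicontinuity force $g_k(z_k^j)\to g_k(\bar z_k)$. Thus each component is a subgradient sequence of $g_k$.

Apply Lemma 2.2 with $\tau_j=t_j^2$ to $g_0,\dots,g_N$ in turn, on nested subsequences. Let $m(z)$ be the sum of the $N+1$ resulting minorants, and put

$$f(z)=-m(z)+\langle A^*q,z-\bar z\rangle.$$

This is a sum of $C^1$ stage costs, and $\nabla f(\bar z)=-v$. If $Az=Tw$, then

$$f(z)+g(z)=(g-m)(z)+\langle q,T(w-\bar w)\rangle.$$

The function $g-m$ is lsc, coercive and nonnegative, and it vanishes only at $\bar z$. Hence (B) holds, $V(\bar w)=0$ and $S(\bar w)=\{\bar z\}$. Taking $p=0$ in (9) gives $0\in\Lambda(\bar z)$.

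Since $T$ is surjective, there are $w^j$ with $Tw^j=Az^j$ and $\|w^j-\bar w\|\le Ct_j$. Along the final subsequence,

$$V(w^j)\le(N+1)t_j^2-\gamma t_j.$$

Therefore $0\notin\hat\partial V(\bar w)$. $\square$

**Remark 2.1.** Suppose that $f$ is merely differentiable at $(\bar z,\bar w)$, and that $S$ has a selection $s$ with $\|s(w)-\bar z\|=O(\|w-\bar w\|)$. As in [14, 17], expanding $V(w)=f(s(w),w)+g(s(w))$ gives $\Lambda(\bar z)\subset\hat\partial V(\bar w)$. Neither this argument nor part (a) uses lower semicontinuity, so the theorem of [14] is recovered in full.

Without such a selection, differentiability at one point is not enough. For $f(z,w)=z^2-2|z||w|^{1/2}$, $g=0$ and $A=T=0$, we have $V(w)=-|w|$ but $\Lambda(0)=\{0\}$.

**Example 2.1.** Formula (8) can fail for a finite convex $g$ and an analytic cost. Let $z=(a,b,c)$, $Az=c-a$, $T=1$, and

$$g(z)=\max\{\sqrt{a^2+b^2},\,c\},\qquad f(z)=(a^2+b^2)^2-a\cos a-b\sin a.$$

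Here $g$ is the support function of a truncated circular cone. Since $f+g\ge(a^2+b^2)^2$, we have $V\ge0$ and $S(0)=\{0\}$, and (B) holds. The inclusion in (9) reads $(1-p,0,p)\in\partial g(0)$, so $\Lambda(0)=[0,1]$.

For $w\le0$, the point $(0,0,w)$ gives $V(w)=0$. The point $(t,t\tan t,t/\cos t)$ has cost $t^4/\cos^4t$ and parameter $w\sim t^3/2$. Thus $V(w)=O(w^{4/3})$ for $w>0$, and $\hat\partial V(0)=\{0\}$.

## 3 Proof of Theorem 1.1

For $p=(p_1,\dots,p_N)$ and $p_0=0$, the adjoint of $A$ is given by

$$(A^*p)_k=(p_k-A_k^*p_{k+1},\,-B_k^*p_{k+1})\quad(k<N),\qquad(A^*p)_N=p_N.$$

Since $\hat\partial g=\prod\hat\partial g_k$, the sets defined by (7) and (9) coincide. Part (c) is therefore Theorem 2.1(c).

*Step 1 (Proof of (a)).* We check that (Q) implies (Q′). This is clear in the second case of (Q).

In the first case, let $L$ consist of all $z$ whose only nonzero components are states $x_k$, $k\ge1$, on which $g_k$ does not depend. Given $y_1,\dots,y_N$, we solve

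$$x_{k+1}-A_kx_k+T_kw_k=y_{k+1},\qquad x_0=0,$$

recursively. If $T_k$ is surjective we take $x_{k+1}=0$, and otherwise we take $w_k=0$. Hence $A(L)+\operatorname{im}T=Y$, and Theorem 2.1(a) applies.

*Step 2 (Proof of (b)).* In view of Theorem 2.1(b), only the last assertion needs proof. A subgradient sequence of $g$ splits into subgradient sequences of the $g_k$. If each $g_k$ is flat at $\bar z_k$, adding the inequalities (5) shows that $g$ is flat at $\bar z$, and hence $A$-flat.

Suppose instead that $g_k$ does not depend on $x_k$ for $k\ge1$. Then the $x_k$-components of $v$ and of $v+A^*q$ in Definition 1.1 vanish for $k\ge1$. Thus $q_N=0$ and $q_k=A_k^*q_{k+1}$ for $1\le k<N$. So $q=0$, and (6) holds.

*Step 3 (Proof of (d)).* Let $\varphi$ be subsmooth and not flat at $\bar\zeta$. There are $v\in\hat\partial\varphi(\bar\zeta)$ and a subgradient sequence $(\zeta^j,v^j)$ with limit $v'$ such that

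$$\langle d,\zeta^j-\bar\zeta\rangle>0\quad\text{for all }j,\qquad d:=v-v'.$$

Take $g_0=\varphi$, $g_1=\delta_{\{0\}}$ and the state equation $x_1=-\langle d,(x_0,u_0)\rangle+w_0$. Then $Az=\langle d,z_0\rangle+x_1$. Put $\bar z=(\bar\zeta,0)$ and $\bar w=\langle d,\bar\zeta\rangle$.

The pairs $\big((\zeta^j,0),(v^j,-1)\big)$ form a subgradient sequence of $g$ at $\bar z$. Its limit is $(v,0)+A^*q$ with $q=-1$, and the quotient in (6) equals $-1$. So $g$ is not $A$-flat at $\bar z$, and part (c) applies. $\square$

**Example 3.1.** Let $N=1$, $X_0=\{0\}$, $u_0\in\mathbb R^2$, and $x_1=(r,s,t)=(u_0,0)+w\in\mathbb R^3$. Take $h_0=g_0=0$ and

$$h_1=\tfrac14r^4-rt+\tfrac35s,\qquad g_1=\sqrt{s^2+t^2}.$$

The function $g_1$ is flat by Theorem 1.2, conditions (Q) and (B) hold, and $S(0)=\{0\}$. System (7) gives

$$\hat\partial V(0)=\{0\}\times\{0\}\times[-\tfrac45,\tfrac45].$$

This agrees with the direct computation $V(w)=\frac45|w_3|-\frac34|w_3|^{4/3}$, where $w=(w_1,w_2,w_3)$. The optimal state has $r=w_3^{1/3}$, so there is no upper Lipschitzian selection. The adjoint state is not unique, and quadratic growth fails.

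## 4 Proof of Theorem 1.2

If (5) fails, it fails at every term of some subsequence. We may therefore pass to subsequences freely when verifying flatness.

*Step 1 (Proof of (b)).* Adding a $C^1$ function shifts $v$ and $v'$ by the same vector, so it does not affect (5).

Let $\varphi=\min_i\varphi_i$. Along a subsequence, $\varphi(z^j)=\varphi_i(z^j)$ for a fixed $i$. Lower semicontinuity gives $\varphi_i(\bar z)=\varphi(\bar z)$. Hence $v\in\hat\partial\varphi_i(\bar z)$ and $v^j\in\hat\partial\varphi_i(z^j)$, and (5) follows from the flatness of $\varphi_i$.

For convex sums and affine substitutions, decompose $v$ and $v^j$ by the convex sum and chain rules [19, Theorems 23.8 and 23.9]. The subgradients of a finite convex function are locally bounded, so all components converge along a subsequence. The inequalities (5) for the components then give the claim.

*Step 2 (Proof of (a)).* Put $\psi=\varphi+\frac12\|\cdot\|^2$. By Step 1, $\psi$ is flat if and only if $\varphi$ is. The conjugate $\psi^*$ is finite and continuous.

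Suppose that $\operatorname{epi}\psi^*$ is LNC. Take $v$, $v'$ and $(z^j,v^j)$ as in (5) for $\psi$, and put $d=v-v'$. Both $v$ and $v'$ lie in $\partial\psi(\bar z)$, so $\psi^*(v)-\psi^*(v')=\langle d,\bar z\rangle$. Apply the LNC property to the points of the graph of $\psi^*$ above $v^j$, $v'$ and $v$. Since $z^j\in\partial\psi^*(v^j)$, for large $j$ we get

$$\tfrac12\langle d,z^j\rangle\le\psi^*(v^j+\tfrac12d)-\psi^*(v^j)\le\tfrac12\langle d,\bar z\rangle.$$

This is (5).

Conversely, suppose that $\operatorname{epi}\psi^*$ is not LNC. It then contains points $(a^j,\alpha_j)\to(a,\alpha)$ and $(b,\beta)$ such that, with $d=b-a$ and $v^j=a^j+\frac12d$,

$$\psi^*(v^j)>\alpha_j+\tfrac12(\beta-\alpha)\quad\text{for all }j.$$

Choose $z^j\in\partial\psi^*(v^j)$. The subgradient inequality at $a^j$ gives $\langle d,z^j\rangle>\beta-\alpha$. Along a subsequence, $z^j\to\bar z\in\partial\psi^*(c)$, where $c=\frac12(a+b)$. We have $\psi^*(c)\ge\frac12(\alpha+\beta)$, while

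$$\alpha\ge\psi^*(a)\ge\psi^*(c)-\tfrac12\langle d,\bar z\rangle,\qquad\beta\ge\psi^*(b)\ge\psi^*(c)+\tfrac12\langle d,\bar z\rangle.$$

All these inequalities must be equalities. Hence $\langle d,\bar z\rangle=\beta-\alpha$ and $b\in\partial\psi(\bar z)$. Fenchel's equality gives $\psi(z^j)\to\psi(\bar z)$. So $(z^j,v^j)$ is a subgradient sequence with limit $c$, and $\langle c-b,z^j-\bar z\rangle<0$. Thus $\psi$ is not flat.

Now consider $\sigma_D$, whose subgradients at $z$ are the maximizers of $\langle\cdot,z\rangle$ over $D$. If $D$ is LNC, then $v^j+\frac12(v-v')\in D$ for large $j$, so $\langle v-v',z^j\rangle\le0$. Since $\langle v-v',\bar z\rangle=0$, we obtain (5).

If $D$ is not LNC, take $a^j\to a$ and $b$ in $D$ with $y^j:=a^j+\frac12(b-a)\notin D$. Let $v^j$ be the projection of $y^j$ onto $D$, and put $z^j=y^j-v^j\ne0$. Then $(z^j,v^j)$ is a subgradient sequence at $0$ with limit $c=\frac12(a+b)$. Moreover,

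$$0\ge\langle a^j-v^j,z^j\rangle=\|z^j\|^2+\langle c-b,z^j\rangle.$$

As $b\in\partial\sigma_D(0)$, this violates (5).

*Step 3 (Proof of (c)).* We use iterated directional derivatives, as in Nesterov's lexicographic differentiation [18]. Put $\varphi=\mathbb E\,\phi(\xi,\cdot)$. Translate so that $\bar z=0$, and let $(z^j,v^j)$ be a subgradient sequence of $\varphi$ with limit $v'$.

After passing to a subsequence, there are vectors $e_1,\dots,e_n$, $n\ge0$, with the following property. For each $y$ and all large $j$, the sign of $\langle y,z^j\rangle$ is that of the first nonzero number among $\langle y,e_1\rangle,\dots,\langle y,e_n\rangle$, and is zero if there is none. This standard fact follows by induction on the dimension. If $z^j=0$ infinitely often, take $n=0$. Otherwise take $e_1=\lim z^j/\|z^j\|$ along a subsequence, and continue with the projections of $z^j$ onto $e_1^\perp$.

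For a finite convex $\psi$, put $D_0^\psi=\partial\psi(0)$, and let $D_l^\psi$ be the set of maximizers of $\langle\cdot,e_l\rangle$ over $D_{l-1}^\psi$. By [19, Theorem 23.4 and Corollary 23.5.3], the support functions of these sets are the directional derivatives

$$s_0^\psi=\psi'(0;\cdot),\qquad s_l^\psi=(s_{l-1}^\psi)'(e_l;\cdot).$$

By the choice of the $e_l$, a vector $y\in\partial\psi(0)$ belongs to $D_n^\psi$ if and only if, for every $v\in\partial\psi(0)$, we have $\langle y-v,z^j\rangle\ge0$ for large $j$. The same equivalence holds along every subsequence. If $\psi$ is flat, all cluster points of subgradients at $z^j$ therefore lie in $D_n^\psi$. Consequently,

$$\limsup_j\psi'(z^j;a)\le s_n^\psi(a)\quad\text{for all }a.\tag{12}$$

The functions $\phi(\xi,\cdot)$ have an integrable Lipschitz constant on the unit ball. Indeed, by convexity this constant is controlled by their values at $0$ and at the vertices of a larger cube. The same constant serves for all $s_l^{\phi(\xi,\cdot)}$. Dominated convergence thus allows each directional derivative to be taken under the expectation. By (12) and Fatou's lemma,

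$$\langle v',a\rangle\le\limsup_j\varphi'(z^j;a)\le\mathbb E\,s_n^{\phi(\xi,\cdot)}(a)=s_n^\varphi(a).$$

Hence $v'\in D_n^\varphi$, which gives (5).

For $\phi(\xi,z)=|\langle\xi,z\rangle|$, parts (a) and (c) recover the fact that zonoids are LNC [1, Corollary 34].

*Step 4 (Proof of (d)).* A convex polyhedron has finitely many normal cones. Along a subsequence, therefore, $v'$ is normal at every $z^j$, and

$$\langle v',z^j-\bar z\rangle\ge0\ge\langle v,z^j-\bar z\rangle.$$

So its indicator is flat. Since flatness is a local property, this proves sufficiency.

Conversely, let $K$ be normally regular at $\bar z=0$, and let $\delta_K$ be flat there. Taking $v^j=0$ in (5) shows that each $v\in\hat N(0;K)$ satisfies $\langle v,z\rangle\le0$ for $z\in K$ near $0$. For an arbitrary subgradient sequence, regularity allows the choices $v=0$ and $v=2v'$ in (5). Hence $\langle v',z^j\rangle=0$ for large $j$.

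It follows that each unit vector $v\in\hat N(0;K)$ admits $r(v)\in(0,1)$ with the following property. If $z\in K$ and $\|z\|<r(v)$, then $\langle v,z\rangle\le0$, with equality whenever $\hat N(z;K)$ meets the open ball of radius $r(v)$ about $v$. Finitely many of these balls, with centers $v_i$, cover the unit vectors of $\hat N(0;K)$. Put

$$P=\{z:\langle v_i,z\rangle\le0\text{ for all }i\}.$$

Then $K\subset P$ near $0$.

Suppose that $y^j\in P\setminus K$ and $y^j\to0$. Let $z^j$ be a point of $K$ nearest to $y^j$. The unit normals $n^j=(y^j-z^j)/\|y^j-z^j\|$ have a cluster point in $\hat N(0;K)$. So for some $i$ and some large $j$ we have $\|n^j-v_i\|<r(v_i)$. Then $\langle v_i,z^j\rangle=0$ and $\langle v_i,n^j\rangle>0$. This gives $\langle v_i,y^j\rangle>0$, contrary to $y^j\in P$. Thus $K=P$ near $0$.

*Step 5 (Proof of (e)).* The first assertion follows from Steps 1 and 4. For the second we use three standard facts about semialgebraic sets [7, Chapters 2 and 9]:

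- $\dim(\operatorname{cl}M\setminus M)<\dim M$ for nonempty $M$.
- If $\dim M\le n$, then $M$ is the union of a semialgebraic set of dimension less than $n$ and finitely many connected smooth $n$-manifolds that are open in $M$.
- A closed semialgebraic set of codimension at least two does not disconnect an open convex set.

Call a point of $K$ *smooth* if near it $K$ is a $C^1$ submanifold, with or without boundary. At such a point $\delta_K$ is subsmooth, and so $K$ is normally regular. Assume that $\delta_K$ is flat at every smooth point. By (d), near each smooth point $K$ is an affine subspace or a closed half of one. We show that $K$ is a finite union of convex polyhedra.

Let $\Pi\subset K$ be such a union, possibly empty, and let $n=\dim(K\setminus\Pi)\ge1$. It suffices to enlarge $\Pi$ within $K$ so that $n$ decreases, since a finite remainder can be added point by point.

The $n$-manifolds in a decomposition of $K\setminus\Pi$ are open in $K$, so they are locally affine. They therefore lie in finitely many distinct $n$-dimensional affine subspaces $H_i$. The set $R=K\setminus(\Pi\cup\bigcup_iH_i)$ has dimension less than $n$.

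Fix $H=H_i$. Cut $H$ by finitely many hyperplanes so that each open cell either lies in $\Pi$ or misses $\Pi\cup\bigcup_{l\ne i}H_l$. Let $\Gamma$ be a cell of the second kind, and let $\Sigma$ be the boundary of $K\cap H$ in $H$. The set $H\cap\operatorname{cl}R$ has dimension at most $n-2$. Near every point of $\Gamma\setminus\operatorname{cl}R$, the set $K$ coincides with $K\cap H$.

Apart from a set of dimension at most $n-2$, the set $(\Sigma\cap\Gamma)\setminus\operatorname{cl}R$ consists of finitely many connected smooth hypersurfaces of $H$ that are open in $\Sigma$. Near a point of one of them, $K$ is either the hypersurface itself or one of its closed sides. The point is therefore smooth, and the hypersurface lies in a hyperplane of $H$.

Cut $\Gamma$ by these hyperplanes. Each resulting open cell $\Gamma'$ meets $\Sigma$ in dimension at most $n-2$, so $\Gamma'\setminus\Sigma$ is connected and dense in $\Gamma'$. Hence either $\operatorname{cl}\Gamma'\subset K$ or $K\cap\Gamma'\subset\Sigma$. Adding to $\Pi$ all closed cells of the first type, for all $H_i$, lowers $n$. $\square$

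*Proof of Corollary 1.1.* The Euclidean norm is the support function of a ball, and a finite convex polyhedral function is obtained from the support function of a polytope by an affine substitution. Both are flat by Theorem 1.2(a), (b). A convex function of one variable is flat because its subdifferential is monotone. Parts (b), (c) and (d) of Theorem 1.2 now show that every $g_k$ is flat, and Theorem 1.1(b) applies. $\square$
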